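\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\capm}{\operatorname{cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{The Hit Rate of Similarity Caching on High-Dimensional Isotropic Catalogues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A similarity cache may answer a request with a stored item within distance $d$. We determine the hit rates of the two standard policies, SIM-LRU and RND-LRU, as the embedding dimension $D$ grows. We assume independent requests, items with uniformly random directions, a capacity $C=(\sin\varphi)^{-D}$, and popularities so spread out that exact hits are negligible. If $\varphi<60^\circ$ and the catalogue exceeds the cache by less than an explicit exponential factor, SIM-LRU asymptotically serves exactly the requests of norm below $d/(2\sin(\varphi/2))$, and no other eviction rule does better. The bound $60^\circ$ cannot be raised. If the requested norms have a continuous limit law that fills an interval $[0,b]$, RND-LRU with any fixed rejection probability in $(0,1)$ covers the larger radius $d/\sin\varphi$, which is optimal. Rejecting one approximate hit in a hundred can thus raise the hit rate from under $2\%$ to $99\%$. For Gaussian catalogues in an explicit range of sizes, with unit typical norm and $d<1$, the critical capacity exponent of SIM-LRU is the rate-distortion function with perfect realism, and RND-LRU succeeds with exponentially less memory.
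\end{abstract}

\section{Introduction}

Retrieval and inference systems represent queries by vectors, and can often reuse the answer computed for a nearby vector. Similarity caches exploit this. They were introduced for image search~\cite{falchi} and advertising~\cite{pandey}, and are now also placed in front of language models~\cite{biton,kulkarni}. The two basic policies come from~\cite{pandey}. SIM-LRU declares a hit whenever a stored item is within distance $d$ of the request. RND-LRU accepts the closest stored item with a probability that decreases with its distance.

For classic LRU, the time-to-live (TTL) approximation of the hit rate has a rigorous asymptotic justification~\cite{fricker,jiang}. Ben Mazziane, Alouf, Neglia and Menasche~\cite{source} asked how to compute the hit rates of SIM-LRU and RND-LRU. They proposed a TTL fixed point that treats the presence of different items as independent, and later gave sufficient conditions for the convergence of their iteration~\cite{journal}. The accuracy of the estimate is assessed by experiments. Neglia, Garetto and Leonardi~\cite{ngl} prove hardness of the static problem and design other policies. We know of no published limit theorem for the hit rate of SIM-LRU or RND-LRU with overlapping neighbourhoods.

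The conclusion of~\cite{source} points to a fact that its model leaves out: SIM-LRU never holds two items within distance $d$ of each other. The same fact was recently used to explain why geometry-aware eviction brings little gain in experiments~\cite{kulkarni}.

We show that on high-dimensional isotropic catalogues this exclusion determines the hit rate. Let the items have independent uniform directions in $\mathbb R^D$, let exact hits be negligible, and write $C=(\sin\varphi)^{-D}$. Let $F$ be the limiting distribution function of the norm of a request, assumed continuous. Then
\begin{equation}\label{e:intro}
H_{\rm SIM}\to F\Big(\frac{d}{2\sin(\varphi/2)}\Big),\quad
H_{\rm RND}\to(1-\varepsilon)F\Big(\frac{d}{\sin\varphi}\Big),
\end{equation}
where RND-LRU rejects approximate hits with probability $\varepsilon\in(0,1)$. The first limit (Theorem~\ref{t:sim}) needs $\varphi<60^\circ$ and an upper bound on the catalogue size. The second (Theorem~\ref{t:rnd}, which treats general acceptance functions) needs $F$ to have full support on an interval $[0,b]$. Both describe the steady state, from any admissible initial state. The second radius is the larger one, so the limiting hit rate can jump at $\varepsilon=0$.

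The gap is caused by short vectors. They are close to many other items, which is known as hubness~\cite{hubs}, and a good cache stores them. But short vectors cover one another sooner than they cover long ones, so SIM-LRU stops admitting them before they become useful.

To prove this in steady state, we must exclude the possibility that the cache eventually finds an exceptionally dense arrangement of short vectors. Whether exponentially denser-than-random arrangements exist on the sphere is a classical question of coding theory~\cite{shannon,kl}. Our main step is to show that a random catalogue contains none dense enough to matter. We combine the Kleitman--Winston method~\cite{kw} with an eigenvalue bound, as was done for random set systems in~\cite{gauy}, and with a variant of Rankin's averaging argument~\cite{rankin}.

Sec.~\ref{s:back} sets up the model. Sec.~\ref{s:main} derives the two hit rates and gives a variant of RND-LRU with a guarantee on every finite catalogue. Sec.~\ref{s:gauss} evaluates the policies on Gaussian catalogues, and Sec.~\ref{s:concl} lists what remains open.

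\begin{table}[t]
\caption{Notation}\centering
\begin{tabular}{|l|l|}\hline
$I$, $N$, $C$ & catalogue, its size, cache capacity\\
$\lambda_n$ & probability that a request is for item $n$\\
$x_n=r_n\theta_n$ & embedding of $n$: norm $r_n$, direction $\theta_n$\\
$d$, $q(\cdot)$ & similarity threshold, acceptance function\\
$R$, $\nu$ & exponential growth rates of $C$ and $N$\\
$\varphi$ & angle in $(0,90^\circ)$ with $\sin\varphi=\e^{-R}$\\
$\capm(c)$, $G(c)$ & measure of a spherical cap, its exponent\\
$H$ & long-run hit rate\\\hline
\end{tabular}
\end{table}

\section{Background, Notation and Assumptions}\label{s:back}

\subsection{Similarity Caching}

Each item $n\in I$ has an embedding $x_n\in\mathbb R^D$, and dissimilarity is Euclidean distance. A set $S\subset I$ \emph{covers} $n$ if $|x_n-x_m|\le d$ for some $m\in S$. It is \emph{separated} if all its pairwise distances exceed $d$.

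The cache is a list of at most $C$ items, called keys. Upon a request for $n$, the closest key $m$ is accepted with probability $q(|x_n-x_m|)$. The function $q$ is nonincreasing, with $q(0)=1$ and $q=0$ beyond $d$. Acceptance is a hit, and moves $m$ to the front. Otherwise there is a miss: $n$ is inserted at the front, and the last key is evicted if the list overflows. This is RND-LRU. SIM-LRU is the case $q=1$ on $[0,d]$.

We use two elementary facts. First, a key placed at the front cannot be evicted before the $C$-th following request. Second, a policy that inserts only uncovered items keeps its state separated, whatever it evicts. We start SIM-LRU from any separated state, for instance the empty one, and RND-LRU from any state.

\subsection{Our Assumptions}

Requests are independent, and ask for $n$ with probability $\lambda_n$. The hit rate $H$ is the long-run average of the hit probability, which exists because the cache is a finite Markov chain.

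We let $D\to\infty$ with $d$ and $q$ fixed. The directions $\theta_n$ are independent and uniform on the unit sphere. The norms $r_n$ and popularities $\lambda_n$ are deterministic, and may be related in any way. We assume the following.
\begin{itemize}
\item[(A1)] $(\ln C)/D\to R\in(0,\infty)$. We put $\sin\varphi=\e^{-R}$.
\item[(A2)] There is $\bar\lambda$ with $C\bar\lambda\ln N\to0$ such that the \emph{light} items, those with $\lambda_n\le\bar\lambda$, have total popularity $1-o(1)$.
\end{itemize}
Under (A2) an exact cache has a vanishing hit rate, and $N/C\to\infty$. We write $\nu=\limsup(\ln N)/D\ge R$.

``With high probability'' (whp) refers to the draw of the directions. Limits of $H$ are in probability over this draw, uniformly over initial states.

\subsection{Caps and Spherical Harmonics}\label{ss:caps}

Let $\sigma$ be the uniform probability on the sphere. The inner product of a uniform point with a fixed unit vector has density at most $\sqrt D(1-y^2)^{(D-3)/2}$. For $c\in(0,1)$, the probability $\capm(c)$ that it is at least $c$ satisfies $\capm(c)\le(1-c^2)^{(D-1)/2}$ and~\cite{shannon}
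\begin{equation}
\capm(c)=\e^{-D(G(c)+o(1))},\quad G(c)=-\tfrac12\ln(1-c^2).
\end{equation}
Note that $G(\cos\varphi)=R$.

Consider the operator on $L^2(\sigma)$ with kernel $\mathbf 1\{\ip\theta{\theta'}\ge c\}$. By the Funk--Hecke and Rodrigues formulas~\cite[Ch.~2]{ah}, it acts on the harmonics of degree $k$ as a scalar $\mu_k$, where
\begin{equation}\label{e:eig}
\mu_0=\capm(c),\qquad \mu_k=\mu_1P_{k-1}\ \ (k\ge1),\qquad\mu_1>0.
\end{equation}
Here $P_j$ is the value at $c$ of the normalized Gegenbauer polynomial of index $D/2$. Thus $P_0=1$, $P_1=c$ and
\begin{equation}\label{e:rec}
(j+D)P_{j+1}=(2j+D)cP_j-jP_{j-1}.
\end{equation}
The multiplicity of $\mu_k$ is $m_k\ge\binom{k+D-2}{k}$, and $\sum_km_k\mu_k^2=\capm(c)$, the squared $L^2$ norm of the kernel.

\section{Hit Rates in High Dimension}\label{s:main}

\subsection{Main Results}

We first define the admissible catalogue sizes. For $z>0$ let
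\[
\gamma(z)=\tfrac12\big[(1+\kappa)\ln(1+\kappa)-\kappa\ln\kappa-z\big],\quad\kappa=\tfrac12(\e^z-1).
\]
This function is positive and increasing, since $\gamma(0^+)=0$ and $\ln(1+1/\kappa)>2/(1+2\kappa)$. For $\varphi<60^\circ$ put $\delta=2(1-\cos\varphi)<1$, so that $R=-\frac12\ln(\delta-\delta^2/4)$. With $t$ ranging over $[0,\delta(2-\delta)]$, let
\begin{align}
\Delta(t)&=\tfrac12\ln\frac{4\delta-(\delta+t)^2}{\delta(4-\delta)(1-t)},\label{e:Delta}\\
\beta(\varphi)&=\min_t\Big[\max\big\{\gamma(R-\Delta(t)),-\tfrac12\ln(1-t^2)\big\}-\Delta(t)\Big].\nonumber
\end{align}
Lemma~\ref{l:beta} shows that $\beta(\varphi)>0$, and that $\beta(\varphi)>0.09$ for $\varphi\le30^\circ$.

\begin{theorem}[SIM-LRU]\label{t:sim}
Assume (A1), (A2), $\varphi<60^\circ$ and $\nu<R+\beta(\varphi)$. Let $r_*=d/(2\sin(\varphi/2))$ and fix $\eta>0$. Whp, uniformly over separated sets $S\subset I$:
\begin{itemize}
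\item[(i)] $S$ has $o(C)$ items of norm at most $r_*-\eta$;
\item[(ii)] if $|S|\le C$, the items of norm at least $r_*+\eta$ covered by $S$ have total popularity $o(1)$.
\end{itemize}
Consequently the hit rate of SIM-LRU satisfies
\begin{equation}\label{e:sim}
\sum_{r_n\le r_*-\eta}\lambda_n-o(1)\le H\le\sum_{r_n<r_*+\eta}\lambda_n+o(1).
\end{equation}
The upper bound holds for every online eviction rule. If the law of the requested norm converges to $F$, and $F$ is continuous at $r_*$, then $H\to F(r_*)$.
\end{theorem}

\begin{theorem}[RND-LRU]\label{t:rnd}
Assume (A1), (A2), and $q(y)<1$ for $y>0$. Suppose that all norms lie in a fixed interval $[a,b]$, and that the law of the requested norm converges to a continuous $F$ that is strictly increasing on $[a,b]$. Let
\[
\rho(r)=\min_{a\le s\le b}\sqrt{r^2+s^2-2rs\cos\varphi},
\]
which equals $r\sin\varphi$ when $r\cos\varphi\ge a$. Then
\begin{equation}\label{e:rnd}
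H\to\int q(\rho(r))\,\mathrm dF(r).
\end{equation}
Whp no set of $C$ keys has a hit probability, under the same $q$, that exceeds this limit by more than $o(1)$.
\end{theorem}

Taking $a=0$ and $q=1-\varepsilon$ on $(0,d]$ gives the second limit in \eqref{e:intro}.

For an example, let $d=1$, $\varphi=45^\circ$ and $N=CD^2$, with uniform popularity. Spread $98\%$ of the norms evenly over $[1.32,1.40]$ and the rest evenly over $[0,1.40]$. The two radii in \eqref{e:intro} are $1.306\ldots$ and $1.414\ldots$ The limiting hit rate is therefore below $0.02$ for SIM-LRU, and equals $0.99$ for RND-LRU with $\varepsilon=0.01$.

\begin{remark}
Theorem~\ref{t:sim} is false for every $\varphi>60^\circ$. In that case $r_*<d$. Put one item at the origin and give all others a norm in $(r_*,d)$. A cache that starts with the origin never misses, although $F(r_*)=0$.
\end{remark}

\subsection{Coverage of a Cache State}

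The keys depend on the directions, so we need bounds that hold for all states at once.

\begin{lemma}\label{l:cover}
Fix $c\in(0,1)$. Whp, uniformly over $S\subset I$ with $|S|\le C$, the items $n$ such that $\ip{\theta_n}{\theta_m}\ge c$ for some $m\in S$ have total popularity at most $2|S|\capm(c)+o(1)$.
\end{lemma}
\begin{IEEEproof}
Fix $S$ and condition on its directions. Let $Y$ be the contribution of the light items outside $S$. It is a sum of independent terms in $[0,\bar\lambda]$ and has mean at most $|S|\capm(c)$. Hence $\mathbb E\,\e^{Y/\bar\lambda}\le\exp(2|S|\capm(c)/\bar\lambda)$, and
\[
\Pr\big(Y>2|S|\capm(c)+3C\bar\lambda\ln N\big)\le N^{-3C}.
\]
There are at most $N^{2C}$ sets $S$. The light items of $S$ and the items that are not light contribute at most $C\bar\lambda+o(1)$. Now use (A2).
\end{IEEEproof}

\subsection{Separated Subsets of the Catalogue}

In this subsection $\nu<\infty$. Let $\alpha(c)$ be the largest number of items whose directions have all pairwise inner products below $c$. The first lemma is the Kleitman--Winston argument~\cite{kw}, run on the sphere.

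\begin{lemma}\label{l:kw}
Let $c,p,u\in(0,1)$, with $u\ge\e^{-O(D)}$. Suppose that whenever $\sigma(U)\ge u$, two independent uniform points of $U$ have inner product at least $c$ with probability at least $p$. Then whp $\alpha(c)\le\e^{o(D)}\max\{1/p,Nu\}$.
\end{lemma}
\begin{IEEEproof}
Write $B(\theta)=\{\theta':\ip\theta{\theta'}\ge c\}$, and let $S$ be a set counted by $\alpha(c)$. Start with $U$ equal to the whole sphere. While $\sigma(U)\ge u$, let
\[
W=\{\theta\in U:\sigma(B(\theta)\cap U)\ge\tfrac p2\sigma(U)\}
\]
and take one of two steps. If $\theta_m\in W$ for some $m\in S$, record $m$ and remove $B(\theta_m)$ from $U$. Otherwise record the symbol $*$ and remove $W$ from $U$. The unrecorded items of $S$ always keep their directions in $U$.

The first kind of step multiplies $\sigma(U)$ by at most $1-p/2$. Suppose a step of the second kind leaves a set $U'$ with $\sigma(U')\ge u$. The hypothesis gives $p\,\sigma(U')^2\le\sigma(U')\frac p2\sigma(U)$, so the measure is at least halved. The procedure thus stops within $\ell=\lceil(2/p)\ln(1/u)\rceil+1$ steps.

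There are at most $(N+2)^\ell$ possible records. Each one defines a set $U$ that depends only on the directions of the items it names. Condition on these directions. If $\sigma(U)<u$, the number $M$ of other items with direction in $U$ satisfies $\mathbb E\,\e^M\le\e^{2Nu}$. By a union bound, with probability at least $1-\e^{-D}$ all such records have $M\le2Nu+\ell\ln(N+2)+D$. Finally, $|S|\le\ell+M$.
\end{IEEEproof}

\begin{lemma}\label{l:pack}
Fix $c\in(0,1)$. Whp,
\begin{equation}\label{e:packA}
\tfrac1D\ln\alpha(c)\le\max\{G(c),\,\nu-\gamma(G(c))\}+o(1).
\end{equation}
For each fixed $c'\in(c,1)$ with $G(c')\le\nu$, whp also
\begin{equation}\label{e:packB}
\tfrac1D\ln\alpha(c)\le\nu+\tfrac12\ln\Big(1-\Big(\frac{c'-c}{1-c}\Big)^2\Big)+o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We verify the hypothesis of Lemma~\ref{l:kw} in two ways.

\paragraph{Eigenvalue bound}
Let $\kappa=(\e^{G(c)}-1)/2$ and $\omega=\sqrt{\kappa/(1+\kappa)}$. Then $(1+\omega^2)c=2\omega$, and so $P_1/P_0=c\ge\omega$. Suppose that $P_j/P_{j-1}\ge\omega$ and $j\le\kappa D$. Then $j/(j+D)\le\omega^2$, and \eqref{e:rec} gives
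\[
\frac{P_{j+1}}{P_j}=c-\frac j{j+D}\Big(\frac{P_{j-1}}{P_j}-c\Big)\ge c-\omega^2\Big(\frac1\omega-c\Big)=\omega.
\]
By \eqref{e:eig}, $\mu_k>0$ for all $k\le\kappa D$. (The same critical degree appears in~\cite{kl}.) For $k>\kappa D$, Stirling's formula gives
\[
\tfrac1D\ln m_k\ge(1+\kappa)\ln(1+\kappa)-\kappa\ln\kappa-o(1),
\]
and $|\mu_k|\le\sqrt{\mu_0/m_k}$. So all eigenvalues are at least $-\mu_0\xi$, with $\xi=\e^{-D(\gamma(G(c))-o(1))}$. Expanding the indicator of $U$ in harmonics,
\[
\iint_{U\times U}\mathbf 1\{\ip\theta{\theta'}\ge c\}\,\mathrm d\sigma\,\mathrm d\sigma\ge\mu_0\sigma(U)^2-\mu_0\xi\,\sigma(U).
\]
Lemma~\ref{l:kw} with $p=\mu_0/2$ and $u=2\xi$ yields \eqref{e:packA}.

\paragraph{Averaging over caps}
Fix $h\in(c,c')$. Let $X,Y$ be uniform in $U$ and $Z$ uniform on the sphere, all independent. Put $T=\ip XY$, and let $E$ be the event that $\ip XZ$ and $\ip YZ$ are both at least $\sqrt h$. Conditioning on $Z$ and using Jensen's inequality,
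\[
\Pr(E)\ge\capm(\sqrt h)^2=(1-h)^D\e^{-o(D)}.
\]
Given $Z$ and $E$, the points $X,Y$ are independent with a common mean of norm at least $\sqrt h$. Thus $\mathbb E[T\mid E]\ge h$, and so $\Pr(T\ge c\mid E)\ge h-c$.

The event $E$ implies $\ip Z{X+Y}\ge2\sqrt h$. Hence $\Pr(E\mid X,Y)\le f(T)^{(D-1)/2}$, where $f(y)=(1-2h/(1+y))^+$ is nondecreasing and at most $1$. It follows that
\begin{multline}\label{e:split}
(h-c)\Pr(E)\le f(c')^{(D-1)/2}\Pr(T\ge c)\\+\mathbb E\big[f(T)^{(D-1)/2};\,T>c'\big].
\end{multline}
Put $\tau=(c'-h)/(1-h)$. For $y\ge c'$,
\[
f(y)(1-y^2)=(1-h)^2-(y-h)^2\le(1-h)^2(1-\tau^2),
\]
with equality at $y=c'$. The density of $T$ is at most $\sqrt D(1-y^2)^{(D-3)/2}/\sigma(U)$. So the last term of \eqref{e:split} is at most $\e^{o(D)}(1-h)^D(1-\tau^2)^{D/2}/\sigma(U)$.

This is at most half of the left side once $\sigma(U)\ge u$, for a suitable $u=\e^{o(D)}(1-\tau^2)^{D/2}$. Then \eqref{e:split} gives $\Pr(T\ge c)\ge p$, where
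\[
1/p=\e^{D(G(c')+o(1))}(1-\tau^2)^{D/2}.
\]
Apply Lemma~\ref{l:kw}, use $G(c')\le\nu$, and let $h\downarrow c$.
\end{IEEEproof}

We next check that the two bounds together suffice for all $\varphi<60^\circ$.

\begin{lemma}\label{l:beta}
The function $\beta$ is continuous and positive on $(0,60^\circ)$, and exceeds $0.09$ on $(0,30^\circ]$.
\end{lemma}
\begin{IEEEproof}
The function $\Delta$ increases on $[0,\delta]$ and decreases afterwards. Its maximum is $\Delta(\delta)=-\frac12\ln(1-\delta/4)$, so $R-\Delta\ge\frac12\ln(1/\delta)>0$. Thus $\beta$ is the minimum of a continuous function over a compact interval that varies continuously, and is continuous. Moreover,
\[
\beta\ge\gamma(\tfrac12\ln(1/\delta))+\tfrac12\ln(1-\delta/4).
\]
The right side decreases in $\delta$, and equals $0.094\ldots$ at $\varphi=30^\circ$.

For positivity, we show that the bracket defining $\beta$ is positive for each $t$. This is clear at $t=0$. From \eqref{e:Delta},
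\[
\e^{2\Delta(t)}(1-t^2)=1-\frac{t\,Q(t,\delta)}{\delta(4-\delta)},
\]
where $Q(t,\delta)=t^2+(1+2\delta)t-\delta(2-\delta)$. Let $t_*$ be the positive root of $Q$. If $t>t_*$, then $\Delta(t)<-\frac12\ln(1-t^2)$, as required.

Now let $t\le t_*$. Since $Q(\frac13,\delta)=(\delta-\frac23)^2$, we have $t_*\le\frac13$. If $\delta\le\frac13$, then $\Delta(t)\le\frac12\ln\frac{12}{11}$. Otherwise $\Delta(t)\le\Delta(t_*)=-\frac12\ln(1-t_*^2)$. Also, $Q$ increases in $\delta$ for $\delta>1-t$, and both $Q(0.324,0.85)$ and $Q(0.311,0.95)$ are positive. As $R$ decreases in $\delta$ and $\gamma$ increases, we obtain these bounds:
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}\hline
$\delta$ & $t_*\le$ & $\Delta\le$ & $R-\Delta\ge$ & $\gamma(R-\Delta)\ge$\\\hline
$(0,0.85]$ & $1/3$ & $0.0589$ & $0.1410$ & $0.0664$\\
$[0.85,0.95]$ & $0.324$ & $0.0555$ & $0.1057$ & $0.0562$\\
$[0.95,1)$ & $0.311$ & $0.0509$ & $0.0929$ & $0.0520$\\\hline
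\end{tabular}
\end{center}
In each row $\gamma(R-\Delta)>\Delta$.
\end{IEEEproof}

\subsection{Hit Rate of SIM-LRU}

We prove Theorem~\ref{t:sim}. Rescale so that $r_*=1$, which makes $d^2=\delta$, and put $c_0=\cos\varphi$. We may assume $\eta<1$. Two items of norms $r,s>0$ are within distance $d$ exactly when their directions have inner product at least
\[
c(r,s)=\frac{r^2+s^2-\delta}{2rs}.
\]
This function is strictly increasing in $r$ for $r\ge s$. It also satisfies $c(1,1)=c_0$ and $1-c(r,s)\le(1-c_0)/(rs)$.

\paragraph{Part (i)}
Taking $t=0$ in the definition of $\beta$ gives $\nu-\gamma(R)<R$. So we can fix $c\in(0,c_0)$ close enough to $c_0$ that \eqref{e:packA} gives $\alpha(c)=o(C)$ whp, and that $2(1-\eta)^2(1-c)<\delta$.

Cut $[0,1-\eta]$ into finitely many intervals of length at most $\zeta$, where $\zeta^2+2(1-\eta)^2(1-c)\le\delta$. The squared distance between $r\theta$ and $s\theta'$ is $(r-s)^2+2rs(1-\ip\theta{\theta'})$. Hence two items with norms in the same interval and $\ip\theta{\theta'}\ge c$ are within distance $d$. A separated set therefore has at most $\alpha(c)$ items per interval.

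\paragraph{Part (ii), long keys and very short keys}
Consider requests of norm $r\ge1+\eta$, and let $s_0=(1+\eta)^{-1/2}$. For keys of norm $s\ge s_0$,
\[
c(r,s)\ge1-s_0(1-c_0)>c_0.
\]
Since $C\capm(c)\to0$ for every fixed $c>c_0$, Lemma~\ref{l:cover} shows that these keys cover popularity $o(1)$ among such requests. Keys of norm below $1-d$ cover none of them.

\paragraph{Part (ii), remaining keys}
Fix $s\in[1-d,s_0]$, and put $c_1=c(1,s)$ and $c_2=c(s,s)$. Then
\begin{equation}\label{e:order}
c_2<c_1\le1,\qquad c_1\ge\sqrt{1-\delta}>0.
\end{equation}
The inequality $c_2<c_1$ says that keys of norm $s$ exclude one another over a wider angle than the one over which they serve requests of norm $1$.

We claim that there are constants $\hat c\in(\max\{c_2,0\},1)$ and $\tilde c\in(0,c_1)$ such that whp
\begin{equation}\label{e:claim}
\min\{C,\alpha(\hat c)\}\capm(\tilde c)=o(1).
\end{equation}
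If $c_1>c_0$, any $\tilde c\in(c_0,c_1)$ will do.

Otherwise $s\ge1-\delta$, so $t=1-s^2$ lies in $[0,\delta(2-\delta)]$, and direct substitution gives $G(c_1)=R-\Delta(t)$. It is enough to find $\hat c$ for which the exponent in Lemma~\ref{l:pack} is strictly below $G(c_1)$, and then to take $\tilde c$ close to $c_1$. Since $\nu<R+\beta(\varphi)$, at least one of the following cases occurs.
\begin{itemize}
\item $\nu-\gamma(G(c_1))<G(c_1)$. Use \eqref{e:packA} with $\hat c$ slightly below $c_1$, which \eqref{e:order} allows.
\item $c_2>0$ and $\nu+\frac12\ln(1-t^2)<G(c_1)$. Use \eqref{e:packB} with $c'=c_0$ and $\hat c$ slightly above $c_2$, noting that $(c_0-c_2)/(1-c_2)=t$.
\item $c_2\le0$. Use \eqref{e:packB} with $G(c')=\nu$. As $\hat c\downarrow0$, its exponent tends to $0<G(c_1)$.
\end{itemize}
This proves \eqref{e:claim}.

By continuity, $s$ has an open neighbourhood $V_s\subset(0,1)$ on which $c(s',s'')\le\hat c$ and $c(1,s')\ge\tilde c$. A separated set of size at most $C$ has at most $\min\{C,\alpha(\hat c)\}$ keys with norm in $V_s$. Such a key covers an item of norm $r\ge1$ only if their directions have inner product at least $\tilde c$. By Lemma~\ref{l:cover} and \eqref{e:claim}, these keys cover popularity $o(1)$ among items of norm at least $1$. Finitely many sets $V_s$ cover $[1-d,s_0]$, and (ii) follows.

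\paragraph{Computing the hit rate}
The cache state is always separated, and is independent of the next request. So (ii) gives the upper bound in \eqref{e:sim}, for any online eviction rule.

Under SIM-LRU, the items missed during $C$ consecutive requests are all still cached at the end of that block. They are therefore distinct and separated. By (i), each block has only $o(C)$ misses of norm at most $r_*-\eta$. Averaging over blocks gives the lower bound. Letting $\eta\downarrow0$ gives $H\to F(r_*)$. \hfill$\blacksquare$

\subsection{Hit Rate of RND-LRU}\label{ss:rnd}

We prove Theorem~\ref{t:rnd}. Let $n$ be the requested item and $L$ its distance to the closest key. We show that $L-\rho(r_n)\to0$ in probability, uniformly over initial states and over all requests after the first $C$.

\paragraph{Lower bound on $L$}
Fix $c\in(\cos\varphi,1)$. By Lemma~\ref{l:cover}, whp in every state, all requests outside a set of popularity $o(1)$ have $\ip{\theta_n}{\theta_m}<c$ for every key $m$. For these requests, $L^2\ge\min_{a\le s\le b}(r_n^2+s^2-2r_nsc)$. Now let $c\downarrow\cos\varphi$.

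\paragraph{Upper bound on $L$}
Give each request an independent uniform variable $V\in[0,1]$, and accept when $V\le q(L)$. Fix $\eta>0$, and call a request \emph{marked} if $V>q(\eta)$. This has a fixed positive probability.

A marked request for $m$ either inserts $m$ or is served by a key within distance $\eta$ of $x_m$. In both cases, a key within distance $\eta$ of $x_m$ is available to each of the next $C$ requests.

Cut $[a,b]$ into finitely many intervals of length at most $\eta$. Each has positive $F$-measure. Among the last $C$ requests, the expected number of pairs that ask for the same light item is at most $C^2\bar\lambda=o(C)$. So, with probability tending to one, each interval contains the norms of at least $c''C$ distinct items $m\ne n$ with a marked request, for a constant $c''>0$.

This selection does not depend on the directions. For fixed $c\in(0,\cos\varphi)$ we have $(1-\capm(c))^{c''C}\to0$, as in the usual random covering argument~\cite{wyner}. Hence, with probability tending to one, each interval has such an $m$ with $\ip{\theta_n}{\theta_m}\ge c$.

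This event involves only the directions and the last $C+1$ requests with their marks. By Markov's inequality, whp its conditional probability given the directions is $1-o(1)$, for all times and initial states. Using the interval that contains the minimizer in $\rho(r_n)$, we get
\[
L\le\sqrt{\rho(r_n)^2+2b^2(\cos\varphi-c)}+2\eta.
\]
Now let $c\uparrow\cos\varphi$ and $\eta\downarrow0$.

\paragraph{Computing the hit rate}
The function $\rho$ is continuous and strictly increasing, $F$ has no atoms, and $q$ has countably many discontinuities. Hence $\mathbb E\,q(L)$ converges to the integral in \eqref{e:rnd}. The lower bound on $L$ holds for every set of $C$ keys, which gives the last assertion. \hfill$\blacksquare$

\subsection{A Static Benchmark and an Alternative Policy}

Theorem~\ref{t:rnd} relies on short vectors being requested often. When the useful keys are rare, the cache must also retain them, and a change of the refresh rule guarantees this.

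Let SEN-LRU be RND-LRU with $q=1-\varepsilon$ on $(0,d]$ and one difference: a hit moves to the front the \emph{senior} key, the one that has been cached longest among those within distance $d$ of the request. The closest key can still provide the answer.

The policy $q$LRU-$\Delta C$ of~\cite{ngl} also inserts on approximate hits and rewards marginal coverage. It is shown there to reach local optima, under the characteristic time and exponentialization approximations. The proof below follows the threshold-greedy argument of submodular maximization~\cite{sieve}.

\begin{theorem}\label{t:sen}
Consider any finite catalogue in a metric space, with independent requests and all $\lambda_n\ge\lambda_0>0$. Let $\varepsilon\in(0,1)$, and suppose that some set $S^*$ of $k$ items covers popularity $H^*$. If
\[
C\ge\frac{k}{\varepsilon(1-\varepsilon)}\ln\frac{k}{\varepsilon^2\lambda_0},
\]
then SEN-LRU has $H\ge H^*-3\varepsilon$ from every initial state.
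\end{theorem}
\begin{IEEEproof}
Call $y\in S^*$ \emph{exposed} if the uncovered items within distance $d$ of $y$ have popularity above $\varepsilon/k$. An exposed $y$ is not cached, and the next request inserts it with probability at least $\varepsilon\lambda_0$.

After such an insertion, and for as long as it stays, $y$ is the senior key for all those previously uncovered items. Each request then refreshes it with conditional probability at least $(1-\varepsilon)\varepsilon/k$. Eviction requires $C$ consecutive requests without a refresh. So at any given request, such a stay ends with probability at most $\e^{-(1-\varepsilon)\varepsilon C/k}\le\varepsilon^2\lambda_0/k$.

The numbers of such stays begun and ended differ by at most one. Therefore $y$ is exposed for an expected long-run fraction at most $\varepsilon/k$ of the time. When no item of $S^*$ is exposed, the cache covers popularity at least $H^*-\varepsilon$. Hence $H\ge(1-\varepsilon)(H^*-2\varepsilon)\ge H^*-3\varepsilon$.
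\end{IEEEproof}

\section{Evaluation on Gaussian Catalogues}\label{s:gauss}

Let the $x_n$ be independent Gaussian vectors whose coordinates are independent with mean $0$ and variance $1/D$. Let the popularity be uniform, and let $\delta=d^2<1$. Almost all norms are close to $1$. The probability of a norm in a fixed neighbourhood of $s$ is at least $\e^{-D(J(s)+o(1))}$, where $J(s)=\frac12(s^2-1)-\ln s$. Define
\begin{align*}
R_0&=\tfrac12\ln(1/\delta),\\
R_1&=\inf_{1-d<s\le1}\big[G(c(1,s))+J(s)\big],\\
R_2&=-\tfrac12\ln(\delta-\delta^2/4).
\end{align*}

These exponents are known in source coding. $R_0$ is Shannon's rate-distortion function. $R_1$ is the rate needed by a random codebook drawn from the source itself~\cite{dk}. $R_2$ is the rate-distortion function when the reconstruction must have the law of the source, a constraint called perfect realism~\cite{lkk,bm}. Reaching $R_0$ by retaining useful codewords is the theme of natural type selection~\cite{zr}.

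With $s^2=1-t$,
\begin{equation}\label{e:gap}
R_2-G(c(1,s))-J(s)=\frac t2+\frac12\ln\Big(1-\frac{2\delta t+t^2}{\delta(4-\delta)}\Big).
\end{equation}
This is positive for small $t>0$, so $R_1<R_2$. For instance, at $\delta=1/2$ the choice $t=0.22$ gives $R_2-R_1>0.026$.

\begin{corollary}
Let $\cos\varphi_2=1-\delta/2$. Suppose that $(\ln N)/D\to\nu$ with $R_2<\nu<R_2+\beta(\varphi_2)$, and that (A1) holds with $R<\nu$. Let $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] For SIM-LRU, $H\to0$ if $R<R_2$, and $H\to1$ if $R>R_2$.
\item[(ii)] For RND-LRU with $q=1-\varepsilon$ on $(0,d]$, $H\to1-\varepsilon$ if $R>R_1$.
\item[(iii)] If $R<R_0$, whp every set of $C$ keys covers popularity $o(1)$. If $R>R_0$ and $\delta\le1/3$, whp SEN-LRU has $H\ge1-3\varepsilon-o(1)$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Given the norms, the directions are independent and uniform. Assumption (A2) holds because $R<\nu$.

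(i) The radius $r_*$ increases with the capacity exponent, and equals $1$ at $R_2$. By continuity of $\beta$, Theorem~\ref{t:sim} applies to $C'=\lceil\e^{DR'}\rceil$ for all $R'$ near $R_2$. If $R<R_2$, use its part (ii) with $R<R'<R_2$. If $R>R_2$, use its part (i) with $R_2<R'<R$.

(ii) Choose $s$ and $c>c(1,s)$ with $G(c)+J(s)<R$, and let $\eta$ be small. As in Sec.~\ref{ss:rnd}, with probability tending to one the last $C$ requests include marked requests for at least $\varepsilon C/2$ distinct items other than $n$. These are independent Gaussian vectors. Each is still cached, since for this $q$ a marked request is either a miss or an exact hit. With probability tending to one, one of them has norm within $\eta$ of $s$ and direction with inner product at least $c$ with $\theta_n$. It then covers $n$. A covered request is accepted with probability $1-\varepsilon$ unless it is an exact hit, and exact hits have probability at most $C/N\to0$.

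(iii) For $r>d$ and any $s$, we have $c(r,s)\ge\sqrt{1-\delta/r^2}$. Since $G(\sqrt{1-\delta})=R_0$, Lemma~\ref{l:cover} gives the first claim.

For the second claim, take $s=\sqrt{1-\delta}$. Then \eqref{e:gap} equals $\frac12[\delta+\ln(1-\delta)-\ln(1-\delta/4)]$. This is concave in $\delta$, zero at $0$ and positive at $1/3$. Hence $\nu-J(s)>R_0$. Choose $R'$ with $R_0<R'<\min\{R,\nu-J(s)\}$. Whp there are $k=\lceil\e^{DR'}\rceil$ items with norm in a small fixed neighbourhood of $s$. Select them without looking at their directions. Since $R'>G(c(1,s))=R_0$, whp they cover popularity $1-o(1)$. Theorem~\ref{t:sen} then applies, because it needs only a capacity of order $kD=o(C)$.
\end{IEEEproof}

For $R_1<R<R_2$, RND-LRU thus serves a fraction $1-\varepsilon$ of the requests, while SIM-LRU with the same capacity serves almost none.

\section{Conclusion}\label{s:concl}

We obtained the limiting hit rates of SIM-LRU and RND-LRU on isotropic catalogues, for capacities exponential in the dimension and under the hypotheses of Theorems~\ref{t:sim} and~\ref{t:rnd}. In this setting SIM-LRU is limited by its admission rule. No change of eviction rule removes the loss, whereas occasional insertion of a covered item does.

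Three questions remain open. The first is whether Theorem~\ref{t:sim} holds for larger catalogues. Our method cannot simply drop the bound on $\nu$: a sufficiently large catalogue contains a close copy of every spherical code, so a bound $\alpha(c)\le\e^{D(G(c)+o(1))}$ for all $\nu$ would show that the classical lower bound~\cite{shannon} for such codes has the right exponent. The second is the exact threshold of RND-LRU on Gaussian catalogues, which we have only placed between $R_0$ and $R_1$. The third is to treat anisotropic embeddings, and popularities for which exact hits matter, where the TTL model of~\cite{source} and the exclusion studied here would have to be combined.

\end{document}
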